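# Limits of Correcting Environmental Confounding in Genome-wide Association Studies: A Low-Degree Barrier in a Gaussian Subpopulation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear mixed models (LMMs) correct for confounding in genome-wide association studies (GWAS) through a kinship matrix estimated from markers. We ask how much of the power lost to environmental confounding any method can regain. We work in a Gaussian model with $n$ individuals, $q$ unlinked markers, and polynomially many hidden subpopulations of polynomial size and differentiation $F$. When test statistics are inflated by a constant factor, we find the best effective sample size, with its exact constant, in four regimes. Only their boundaries are left out.

A low-rank kinship matrix matches an oracle that knows the subpopulations if $q\gg n$, and a thresholded one does so if $F\gg q^{-1/2}$. If $F\ll 1/q$, no test improves on marginal regression with genomic control. Our main result concerns the remaining regime, $q\ll n$ and $1/q\ll F\ll q^{-1/2}$. There, exhaustive search matches the oracle. Yet no statistic of degree up to a small power of $n$ in the markers improves on genomic control, even if it depends arbitrarily on the trait and the candidate SNP. When the inflation grows, the gap can reach a power of $n$. The barrier is proved for low-degree statistics, a standard proxy for efficient algorithms, and not for all polynomial-time algorithms.

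## 1 Introduction

LMMs are the usual defence against confounding in GWAS (Yu et al., 2006; Yang et al., 2014). Adjustment is difficult when many small subpopulations each share an environment. Residual stratification has been found in biobank data (Haworth et al., 2019) and in simulations of recent structure (Zaidi and Mathieson, 2020).

Wang, Aragam and Xing (2021) model this confounding by a block-diagonal covariance. They compare the vanilla, low-rank and thresholded kinship matrices by how well their expectations approximate it. As a benchmark they use an LMM that is told the subpopulations. Their comparison leaves open whether the distance to this oracle is a defect of the three matrices or of the problem itself. We therefore ask: *how much of the oracle's power can be regained from the markers, by any method and by an efficient one?*

| Regime | Best over all tests | Low-degree barrier | Attained by |
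|---|---|---|---|
| $q\gg n$ | $n$ | | low-rank kinship |
| $F\gg q^{-1/2}$ | $n$ | | thresholded kinship |
| $q\ll n$, $\ 1/q\ll F\ll q^{-1/2}$ | $n$ | $n_0$ | exhaustive search ($n$), genomic control ($n_0$) |
| $F\ll1/q$ | $n_0$ | $n_0$ | genomic control |

**Table 1.** Effective sample sizes in model (1), under assumption (3) with $\mu$ constant. The oracle has $n$, and genomic control has the smaller value $n_0$ in (2). The signs $\ll$ and $\gg$ denote separation by a power of $n$.

Table 1 summarizes the answer.

- In §3.1 we give conditions under which the oracle can be matched, and we compute the effective sample size of the vanilla LMM. These arguments use standard tools.
- In §3.2 we prove the main theorem. In the third row of Table 1, low-degree access to the markers adds no information about the effect of the candidate SNP. In the fourth row, unrestricted access adds none.

The closest earlier work concerns clustering. Patterson, Price and Reich (2006) located the threshold at which principal components detect structure. Banks et al. (2018) bounded the information-theoretic threshold for Gaussian mixtures. Even, Giraud and Verzelen (2024, 2025) proved a gap between optimal and low-degree recovery of the labels, and the boundaries in Table 1 correspond to theirs.

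Hardness of clustering does not settle the association problem. A test need not recover any labels. Moreover, the trait is an additional observation that is far more informative about the labels than any single marker. Our theorem allows every use of the trait and identifies the limiting power exactly.

## 2 Background

### 2.1 The mixed model

Individuals have independent labels $k_1,\dots,k_n$, uniform on $\{1,\dots,J\}$. Let $D\in\{0,1\}^{n\times J}$ be their indicator matrix, and put $G=DD^T$ and $m=n/J$. We observe a candidate SNP $x\in\mathbb R^n$, a marker matrix $Z\in\mathbb R^{n\times q}$ and a trait $y\in\mathbb R^n$:

$$
x=Dg+\xi,\qquad Z=D\Gamma+W,\qquad y=\beta x+D\eta+e. \tag{1}
$$

All entries of $g,\Gamma,\xi,W,\eta,e$ are independent centered Gaussians, independent of the labels. Their variances are $F$ for $g$ and $\Gamma$, $\rho$ for $\eta$, and $1$ for $\xi$, $W$ and $e$. Given the labels, each SNP has covariance $\Sigma=I+FG$. The environment has covariance $\rho G$, which is the matrix $\mathbf G_{\rm env}(\rho)$ of Wang, Aragam and Xing (2021). We test $\beta=0$, and we treat $J$, $F$ and $\rho$ as known.

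The strength of confounding is governed by $\mu=Fm$. Define

$$
\nu=\frac1{1+\rho+\rho\mu},\qquad n_0=\nu n,\qquad S=\sqrt{\nu/n}\;x^Ty. \tag{2}
$$

The usual marginal $\chi^2$ statistic is inflated by the factor $1+\rho\mu/(1+\rho)$. The statistic $S$ has this inflation divided out, as in genomic control (Devlin and Roeder, 1999).

Fix $\varepsilon\in(0,1/2)$, $\rho>0$ and $\mu_0>0$. Throughout, $n\to\infty$ and

$$
n^{\varepsilon}\le J\le n^{1-\varepsilon},\qquad \mu_0\le\mu\le n^{c}. \tag{3}
$$

Here $c=c(\varepsilon,\rho)\in(0,\varepsilon/50]$ is a constant chosen in §S3. In particular, $F\le n^{-\varepsilon/2}$.

### 2.2 The kinship matrix

The vanilla kinship matrix is $K=ZZ^T/q$. An LMM with kinship matrix $\hat K$ and variance ratio $\delta$ uses the score $x^T(\delta I+\hat K)^{-1}y$. As $\delta\to0$, the score multiplied by $\delta$ becomes $x^T(I-\hat P)y$, where $\hat P$ projects onto the column space of $\hat K$. We consider three choices.

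- **Low-rank.** $\hat K$ is the rank-$J$ truncation of $K$ (cf. Hoffman, 2013).
- **Thresholded.** $\hat K_{il}=\mathbf 1\{K_{il}>F/2\}$. This is the pattern of a thresholded matrix as in Tucker et al. (2015), who keep the surviving values.
- **Exhaustive.** Put $m_+=m+m^{3/4}$. Let $\|A\|_*$ be the largest operator norm of a principal submatrix of $A$ with at most $m_+$ rows. Among the co-membership matrices of partitions into at most $J$ classes of size at most $m_+$, choose $\hat K$ to minimize $\|K-I-F\hat K\|_*$.

### 2.3 Effective sample size and low-degree statistics

A statistic has *effective sample size* $N$ if, for every real $\gamma$, it converges in law to $\mathcal N(\gamma,1)$ under $\beta=\gamma/\sqrt N$. An oracle that observes the labels and $\eta$ has effective sample size $n$, and cannot do better (§S1).

A statistic $T(x,y,Z)$ has *degree $d$* if it is a polynomial of degree at most $d$ in the entries of $Z$. Its coefficients may be arbitrary measurable functions of $(x,y)$. We write $\|T\|_\beta=(\mathbb E_\beta T^2)^{1/2}$.

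Polynomials of logarithmic degree capture the best known efficient algorithms for many high-dimensional problems (Kunisky, Wein and Bandeira, 2022). Moitra and Wein (2023) used them to predict exact error rates of efficient tests.

## 3 Power Analysis of LMM in GWAS

### 3.1 When the oracle can be matched

**Theorem 3.1.** *Assume (1) and (3). The statistic $S$ has effective sample size $n_0$. The statistic $x^T(I-\hat P)y/\sqrt n$ has effective sample size $n$ in each of the following cases:*

*(a) the kinship matrix is low-rank and $q/(\mu n)\to\infty$;*

*(b) it is thresholded and $F^2q/\log n\to\infty$;*

*(c) it is exhaustive and $Fq/(\mu^3\log n)\to\infty$.*

The vanilla LMM is not on this list. The next result explains why.

**Proposition 3.2.** *Assume (1) and (3), with $\mu$ constant. Statistics are rescaled by deterministic factors.*

*(a) Suppose $q/n\to\infty$, and let $\hat\delta(y,Z)\ge0$ converge in probability to $\delta\in[0,\infty]$ when $\beta=0$. Then $(1+\hat\delta)\,x^T(\hat\delta I+K)^{-1}y$ has effective sample size*

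$$
\frac n{1+a^2\rho(1+\mu)},\qquad a=\frac{1+\delta}{1+\delta+\mu}\ \ge\ \frac1{1+\mu}.
$$

*(b) Suppose $q/n\to0$. Let $w=w(y,Z)$ satisfy $\|w\|\le\|y\|$, with $y-w$ in the column space of $Z$. Then $x^Tw$ has effective sample size $n_0$.*

These results have two consequences for the choice of method.

- Even with unlimited markers, the vanilla LMM falls short of the oracle, and the low-rank LMM does not.
- When $q\ll n$, part (b) covers the vanilla and low-rank LMMs, and LMMs built from trait-selected markers (Listgarten et al., 2013). It also covers residuals from principal component or Lasso regression on $Z$. All are equivalent to genomic control, however they are tuned. Thresholding still matches the oracle if $F^2q\gg\log n$.

### 3.2 When genomic control cannot be improved

Suppose now that the first two conditions of Theorem 3.1 both fail by a power of $n$. Then changing the method does not help within the low-degree class.

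**Theorem 3.3.** *Assume (1) and (3), and let $\beta=\gamma/\sqrt{n_0}$ with $\gamma$ bounded. Let $\mathcal T$ be one of the following classes.*

*(A) All statistics of degree at most $n^{\varepsilon/5}$, provided that $q\le n^{1-\varepsilon}$ and $F^2q\le n^{-\varepsilon}$.*

*(B) All statistics, provided that $Fq\le(1-\varepsilon)\log J$.*

*Then, uniformly over $T\in\mathcal T$ with finite second moments,*

$$
|\mathbb E_\beta T|\le\big(\exp(\gamma^2/2)+o(1)\big)\|T\|_0+o(1)\|T\|_\beta. \tag{4}
$$

The constant $\exp(\gamma^2/2)$ is the norm of the likelihood ratio of $\mathcal N(\gamma,1)$ to $\mathcal N(0,1)$. Functions of $S$ alone therefore approach equality in (4). This gives an exact power envelope.

**Corollary 3.4.** *In either case of Theorem 3.3, the following hold.*

*(a) If $T\in\mathcal T$ has effective sample size $N$, with convergence of its first two moments, then $\limsup N/n_0\le1$.*

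*(b) Fix $\gamma>0$. Let $\phi\in[0,1]$ be a test of asymptotic level $\alpha$ such that $\|\phi-T\|_0+\|\phi-T\|_\beta\to0$ for some $T\in\mathcal T$. Then*

$$
\limsup\mathbb E_\beta\phi\le\Phi(\gamma-z_\alpha),
$$

*where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. The test $S>z_\alpha$ attains this bound. In case (B), the bound applies to every test of asymptotic level $\alpha$.*

We read these results as follows.

- **The information is present.** In the third row of Table 1, Theorem 3.1(c) and case (A) both apply. Exhaustive search removes the environment completely, and low-degree statistics gain nothing from the markers.
- **The loss can be polynomial.** Take $\varepsilon=1/5$, $J=n^{1/2}$, $q=n^{3/4}$ and $F=n^{-1/2+c}$. Exhaustive search has effective sample size $n$, while $n_0\asymp n^{1-c}$.
- **More samples give diminishing returns.** We always have $n_0<J/(\rho F)$. As long as case (A) applies, low-degree statistics stay below this ceiling, which does not involve $n$.
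- **The information threshold is located.** For constant $\mu$, case (B) and Theorem 3.1(c) place it at $Fq\asymp\log n$.

The proof disguises part of the causal effect as a correlation between the environment and the subpopulation means of $x$. We then reveal all these means and environmental effects. For the right amount of disguise, the information left in $(x,y)$ is exactly $n_0$. Given the revealed data, the two hypotheses differ only by a small tilt in the law of each label. A cumulant expansion shows that low-degree polynomials in $Z$ cannot detect the tilt.

## 4 Discussion

**The two sources of confounding.** Wang, Aragam and Xing (2021) model population stratification by untyped causal SNPs. In model (1), these would add a term with covariance proportional to $I+FG$. This increases the noise variance and changes $\rho$ by only $O(F)$. For small $F$, the obstruction therefore comes from the environment, which may differ between subpopulations much more than any allele frequency does.

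**What is not proved.** Case (A) is unconditional as a statement about polynomials. Its extension to all efficient algorithms is a conjecture, and the low-degree heuristic has counterexamples in other settings (Holmgren and Wein, 2021). We do not treat the boundaries in Table 1, in particular $q\asymp n$. The results are asymptotic, and we report no simulations.

The model has Gaussian genotypes, unlinked markers and no polygenic background in $Z$. Shared haplotypes, rare variants and recorded birthplaces carry information that it omits. Our results suggest that progress on fine-scale confounding should be sought in such data.

## 5 Conclusion

In the Gaussian subpopulation model with constant inflation, and away from the boundaries, one of three simple procedures is always as good as any low-degree statistic. They are the low-rank LMM, the thresholded LMM and genomic control. Between the region where the first two reach the oracle and the region where nothing can, there is a third region. In it, the markers contain enough information to remove the environment, but low-degree methods cannot use it.

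## S1 Proof of Theorem 3.1

Below, $C$ denotes constants that depend only on $\varepsilon$, $\rho$, $\mu_0$ and a bound on $|\gamma|$. Let $m_k$ be the subpopulation sizes, and let $P$ project onto the column space of $D$.

By Chernoff's bound, $|m_k-m|\le m^{3/4}$ for all $k$ with probability tending to one. In §S1 and §S2 we condition on such labels. Then $\Sigma$ has eigenvalue $1$ on the kernel of $P$ and eigenvalues $1+\mu(1+o(1))$ on its range. In particular, $\|\Sigma\|\le C\mu$. First and second moments give

$$
\begin{aligned}
\|x\|^2&=(1+o_P(1))\,n, & e^T\Sigma e&=(1+o_P(1))\,n,\\
(D\eta)^T\Sigma D\eta&=(1+o_P(1))\,n\rho(1+\mu), & (D\eta)^T\Sigma e&=O_P(\mu\sqrt n).
\end{aligned}\tag{5}
$$

We also use the following fact (Davidson and Szarek, 2001). For $r\le r'$, the singular values of an $r\times r'$ standard Gaussian matrix lie within $\sqrt{r'}\pm(\sqrt r+t)$ with probability at least $1-2\exp(-t^2/2)$.

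**Lemma S1.1.** *Suppose that $a=0$, or that $a$ and $\mu$ are constant. Let $w=w(y,Z)$ satisfy $\mu\|w-e-aD\eta\|^2=o_P(n)$ under $\beta=0$. Then, under $\beta=b/\sqrt n$,*

$$
x^Tw/\sqrt n\Rightarrow\mathcal N\big(b,\;1+a^2\rho(1+\mu)\big).
$$

*Proof.* If the labels and $\eta$ are observed, the log-likelihood ratio against $\beta=0$ is

$$
\beta x^T(y-D\eta)-\beta^2\|x\|^2/2.
$$

Under $\beta=0$ it equals $b\,x^Te/\sqrt n-b^2/2+o_P(1)$. Given $(\eta,e,Z)$, the vector $x$ is $\mathcal N(0,\Sigma)$. By (5), the pair $(x^Tw,x^Te)/\sqrt n$ is therefore asymptotically centered Gaussian, with variances $1+a^2\rho(1+\mu)$ and $1$ and covariance $1$. Le Cam's third lemma (van der Vaart, 1998, Example 6.7) shifts the mean of the first coordinate by its covariance with the log-likelihood ratio, which is $b$. ∎

The same expansion and the Neyman–Pearson lemma show that the oracle's best effective sample size is $n$.

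**Genomic control.** Write $x^Ty=\beta\|x\|^2+x^T(D\eta+e)$. By (5), the second term is conditionally centered Gaussian with variance $(1+o_P(1))\,n/\nu$. Hence $S\Rightarrow\mathcal N(\gamma,1)$ under $\beta=\gamma/\sqrt{n_0}$.

For the remaining claims we verify Lemma S1.1 with $w=(I-\hat P)y$ and $a=0$. Note that $\mu J=Fn=o(n)$.

**(a)** The singular value bound gives $\|K-\Sigma\|=O_P(\mu\sqrt{n/q})$. The spectral gap of $\Sigma$ is at least $\mu/2$, so the Davis–Kahan theorem gives $\|\hat P-P\|=O_P(\sqrt{n/q})$. Since $w-e=(P-\hat P)y-Pe$,

$$
\mu\|w-e\|^2=O_P(\mu n^2/q+\mu J)=o_P(n).
$$

**(b)** Each $K_{il}-\Sigma_{il}$ is an average of $q$ independent centered variables with bounded subexponential norm. By Bernstein's inequality,

$$
\max_{i,l}|K_{il}-\Sigma_{il}|=O_P\big(\sqrt{\log n/q}\big)=o_P(F).
$$

Thus $\hat K=G$ with probability tending to one, and then $w-e=-Pe$.

**(c)** Put $\varsigma=\sqrt{m\log n/q}=\sqrt{\mu\log n/(Fq)}$, so that $\mu\varsigma\to0$. Apply the singular value bound with $t=C\sqrt{m\log n}$ to every set of at most $m_+$ rows. A union bound gives $\|K-\Sigma\|_*\le C\mu\varsigma$ with probability tending to one. The true partition is a candidate in the search, so $\|\hat K-G\|_*\le Cm\varsigma$.

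Let $d_k$ be column $k$ of $D$. Since $\hat P\succeq\hat K/m_+$,

$$
\|(I-\hat P)d_k\|^2\le m_k-\frac{m_k^2-Cm\varsigma m_k}{m_+}\le Cm(\varsigma+m^{-1/4}).
$$

The vectors $\eta$ and $e$ are independent of $Z$. Therefore

$$
\mathbb E_0\big[\|w-e\|^2\mid Z\big]\le Cn(\varsigma+m^{-1/4})+J=o(n/\mu).\qquad∎
$$

## S2 Proof of Proposition 3.2

We work under $\beta=0$ and apply Lemma S1.1.

**(a)** We have $\|K-I-\mu P\|\to0$ in probability. By the resolvent identity, uniformly in $t\ge0$,

$$
(1+t)(tI+K)^{-1}=I-P+\frac{1+t}{1+t+\mu}\,P+o_P(1)
$$

in operator norm. Since $\|Pe\|^2=O_P(J)$, the lemma applies with the stated value of $a$.

**(b)** Let $Q$ project onto the column space of $Z$, and put $v=y-w$. The condition $\|y-v\|\le\|y\|$ gives $\|v\|^2\le2v^TQy$, so $\|v\|\le2\|Qy\|$.

Because $\Sigma\succeq I$ and $q/n\to0$, we have $Z^TZ\succeq(n/2)I$ with probability tending to one. Also $\mathbb E_0\|Z^Ty\|^2=q\,\mathbb E_0[y^T\Sigma y]=O(qn)$. Thus $\|Qy\|^2=O_P(q)=o_P(n)$, and the lemma applies with $a=1$. ∎

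## S3 Proof of Theorem 3.3

The proof rests on two lemmas. The first says that low-degree polynomials do not notice a small change in the laws of the labels. Its opening step is the argument of Schramm and Wein (2022), in the two-hypothesis form of Rush et al. (2023). Reducing to cumulants of the labels follows an idea of Even, Giraud and Verzelen (2025).

**Lemma S3.1.** *Let at most $n$ labels be independent, with laws $\pi_i$ under $\mathbb E$ and $\pi_i'$ under $\mathbb E'$. Suppose that*

$$
\pi_i(k)\le\omega\le1,\qquad|\pi_i'(k)-\pi_i(k)|\le\zeta\pi_i(k)\quad\text{for all }i,k.
$$

*Under both laws, let $Z=D\Gamma+W$ as in (1). Put $\theta=3d^2F\sqrt q\,\max(1,\omega\sqrt n)$. If $d\zeta\le1$ and $\theta\le1/2$, then every polynomial $T(Z)$ of degree at most $d$ satisfies*

$$
|\mathbb E'T-\mathbb ET|\le\big(\exp(8\zeta\theta\sqrt n)-1\big)(\mathbb ET^2)^{1/2}.
$$

*Proof.* **Reduction to a power series.** For a polynomial $U=\sum_\alpha u_\alpha t^\alpha$ in a matrix $t$ of the same size as $Z$, define $\|U\|_{\mathcal F}^2=\sum_\alpha\alpha!\,u_\alpha^2$. The associated inner product is $\langle V,U\rangle=(V(\partial)U)(0)$.

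Put $M=D\Gamma$, $\tilde T(t)=\mathbb E_WT(t+W)$ and $U(t)=\mathbb E\tilde T(M+t)$. The Hermite expansion in $W$ and Jensen's inequality give

$$
\mathbb ET^2=\mathbb E\sum_\alpha\frac{(\partial^\alpha\tilde T(M))^2}{\alpha!}\ge\|U\|_{\mathcal F}^2.
$$

Let $\Psi(t)=\mathbb E\exp\langle t,M\rangle$ and $\Psi'(t)=\mathbb E'\exp\langle t,M\rangle$, viewed as formal power series. Taylor's formula gives $U=\Psi(\partial)\tilde T$. Hence $\mathbb ET=U(0)$ and $\mathbb E'T=((\Psi'/\Psi)(\partial)U)(0)$. By Cauchy–Schwarz,

$$
|\mathbb E'T-\mathbb ET|\le\big\|[\Psi'/\Psi-1]_{\le d}\big\|_{\mathcal F}\,(\mathbb ET^2)^{1/2}, \tag{6}
$$

where $[\cdot]_{\le d}$ keeps the terms of degree at most $d$.

**Cumulants.** For a pair $f=\{i<l\}$, write $G_f=G_{il}$ and $w_f=F\langle t_i,t_l\rangle$, where $t_i$ is row $i$ of $t$. Integrating out $\Gamma$ gives

$$
\Psi(t)=\exp\Big(\frac F2\sum_i\|t_i\|^2\Big)\;\mathbb E\exp\Big(\sum_fG_fw_f\Big).
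$$

The first factor is shared with $\Psi'$. Thus $\Psi'/\Psi=\exp(\sum_{s\ge1}\Delta_s)$, where

$$
\Delta_s=\frac1{s!}\sum_{f_1,\dots,f_s}(\kappa'-\kappa)(G_{f_1},\dots,G_{f_s})\,w_{f_1}\cdots w_{f_s}
$$

and $\kappa,\kappa'$ denote joint cumulants under the two laws.

Let $s\le d/2$. If the edges $f_1,\dots,f_s$ form a disconnected graph, both cumulants vanish by independence. Suppose instead that the graph is connected on $V$ vertices, so that $2\le V\le s+1$. We have

$$
\kappa=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{j\in B}G_{f_j},
$$

summed over the set partitions of $\{1,\dots,s\}$. Three bounds apply.

- The moment of a block is at most $\omega^r$, where $r$ is the number of edges in a spanning forest of that block. The forests of all blocks together connect the graph. Each product of moments is therefore at most $\omega^{V-1}$.
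- The blocks contain at most $2s$ vertices in total, counted with repetition. Passing from $\mathbb E$ to $\mathbb E'$ multiplies each product by a number in $[(1-\zeta)^{2s},(1+\zeta)^{2s}]$. Since $2s\zeta\le1$, this number is within $4s\zeta$ of $1$.
- We have $\sum_{\mathcal P}(|\mathcal P|-1)!\le s^s$.

It follows that $|\kappa'-\kappa|\le4s^{s+1}\zeta\omega^{V-1}$. At most $n^Vs^{2s}$ ordered edge tuples cover exactly $V$ vertices. Summing over $V$ gives

$$
\sum_{f_1,\dots,f_s}(\kappa'-\kappa)^2\le16\,\zeta^2n\,s^{4s+3}\max(1,n\omega^2)^s. \tag{7}
$$

**Summation.** If a homogeneous polynomial of degree $j$ is written as $\langle A,t^{\otimes j}\rangle$, then Cauchy–Schwarz bounds its squared $\mathcal F$-norm by $j!\,\|A\|_2^2$. The tensor $A$ need not be symmetric. Products of polynomials are represented by tensor products, under which $\|\cdot\|_2$ is multiplicative.

Expanding each $w_f$ over the $q$ markers represents $\Delta_s$ by a tensor of norm

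$$
N_s=\frac{(F\sqrt q)^s}{s!}\Big(\sum_{f_1,\dots,f_s}(\kappa'-\kappa)^2\Big)^{1/2}.
$$

We have $s^s/s!\le3^s$, $s^{3/2}\le2^s$ and $2s\le d$. With (7), these give $d^sN_s\le4\zeta\sqrt n\,\theta^s$. Finally, $j!\le d^j$ for $j\le d$. Expanding the exponential and using the triangle inequality,

$$
\big\|[\Psi'/\Psi-1]_{\le d}\big\|_{\mathcal F}\le\exp\Big(\sum_{s\le d/2}d^sN_s\Big)-1\le\exp(8\zeta\theta\sqrt n)-1.
$$

Together with (6), this proves the lemma. ∎

### The disguised model

The second lemma uses a least favourable representation, in the spirit of semiparametric theory (van der Vaart, 1998, Chapter 25).

Set $h=\mu\nu\le1/\rho$. Under $\mathbb P_\beta$, replace the latent vector $g$ by $g+\beta h\eta$, and keep the name $g$. The observed law is unchanged. The model now reads

$$
g_k\mid\eta\sim\mathcal N(\beta h\eta_k,F),\qquad x_i=g_{k_i}-\beta h\eta_{k_i}+\xi_i,\qquad y_i=\beta x_i+\eta_{k_i}+e_i.
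$$

The likelihood ratio of $(\eta,g,\Gamma,(k_i),x,y,Z)$ against $\mathbb P_0$ is $L_1\prod_i\ell_i$, where

$$
L_1=\exp\Big(\frac{\beta h\,\eta^Tg}F-\frac{\beta^2h^2\|\eta\|^2}{2F}\Big),\qquad
\ell_i=\exp\Big(\beta\psi_i-\frac{\beta^2}2\big(h^2\eta_{k_i}^2+x_i^2\big)\Big),
$$

$$
\psi_i=x_i(y_i-\eta_{k_i})-h\eta_{k_i}(x_i-g_{k_i}).
$$

Put $\bar\rho=\rho/(1+\rho)$. Our choice of $h$ gives $1-(1+h)\bar\rho=\nu$. Therefore

$$
\psi_i=\nu x_iy_i+r_i,\qquad r_i=(1+h)\,x_i(\bar\rho y_i-\eta_{k_i})+h\eta_{k_i}g_{k_i}. \tag{8}
$$

Choose $R=C_0\sqrt{\log n}$, with $C_0=C_0(\rho)$ large enough that all $|\eta_k|$, $|x_i|$ and $|y_i|$ are at most $R$ with probability tending to one under both laws. Choose $A=\sqrt{a_0\log n}$, with $a_0>0$ small enough that

$$
2C_0\sqrt{a_0}+a_0/2<\varepsilon/50. \tag{9}
$$

Call individual $i$ *extreme* if $|\eta_{k_i}|>A$. We now reveal additional data.

- In case (A), put $\Lambda=(\eta,g)$ and $O_i^\circ=(x_i,y_i)$.
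- In case (B), put $\Lambda=(\eta,g,\Gamma)$ and $O_i^\circ=(x_i,y_i,Z_{i\cdot})$.
- In both cases, let $O_i$ consist of $O_i^\circ$, the indicator that $i$ is extreme, and the label $k_i$ if it is.

Let $\mathcal O=\sigma(\Lambda,O_1,\dots,O_n)$. Given $\Lambda$, the pairs $(k_i,O_i)$ are i.i.d. under either law. The likelihood ratio on $\mathcal O$ is therefore

$$
\bar L=L_1\prod_i\bar\ell_i,\qquad\bar\ell_i=\mathbb E_0[\ell_i\mid\Lambda,O_i].
$$

**Lemma S3.2.** *In either case there is an event $\mathcal G\in\mathcal O$ such that*

$$
\mathbb P_\beta(\mathcal G)\to1,\qquad\mathbb E_0[\bar L^2\mathbf 1_{\mathcal G}]\le\exp(\gamma^2)+o(1).
$$

*On $\mathcal G$, all $|x_i|,|y_i|,|\eta_k|$ are at most $R$, all $|g_k|$ are at most $1/R$, and at least $J/2$ indices $k$ have $|\eta_k|\le A$.*

*Proof.* **The remainder in (8) is nearly invisible.** Let $\bar r=\mathbb E_0[r_1\mid\Lambda,O_1]$. We claim that, for large $n$,

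$$
\mathbb E_0\bar r^2\le n^{-c_1}\quad\text{for some }c_1=c_1(\varepsilon,\rho)>0. \tag{10}
$$

The last term of $r_1$ has $L^1$ norm $O(\sqrt F)$. Put $v=x_1(\bar\rho y_1-\eta_{k_1})$. Splitting according to whether individual $1$ is extreme,

$$
\mathbb E_0\big|\mathbb E_0[v\mid\Lambda,O_1]\big|\le\mathbb E_0\big|\mathbb E_0[v\mid\Lambda,O_1^\circ]\big|+2\,\mathbb E_0\big[|v|\mathbf 1\{|\eta_{k_1}|>A\}\big].
$$

The second term is $O(n^{-a_0/(4\rho)})$ by Cauchy–Schwarz. Let $\varphi$ be the standard normal density. In case (A), the first term equals

$$
\iint|x|\;\mathbb E_0\Big|\frac1J\sum_k\varphi(x-g_k)\,\varphi(y-\eta_k)\,(\bar\rho y-\eta_k)\Big|\,dx\,dy.
$$

For fixed $(x,y)$ the summands are i.i.d. They have mean zero, because $g_k$ is independent of $\eta_k$ and $\mathbb E_0[\eta_{k_1}\mid y_1]=\bar\rho y_1$. Their root mean square has Gaussian decay in $(x,y)$. The integral is therefore at most $CJ^{-1/2}$.

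In case (B), each summand has the further independent factor $\varphi_q(z-\Gamma_{k\cdot})$, where $\varphi_q$ is the standard normal density on $\mathbb R^q$. We also integrate over $z$. By Cauchy–Schwarz, the previous bound is multiplied by at most

$$
\int\big(\mathbb E\varphi_q(z-\Gamma_{1\cdot})^2\big)^{1/2}dz\le\big(\mathbb E\exp\|\Gamma_{1\cdot}\|^2\big)^{1/2}=(1-2F)^{-q/4}\le J^{1/2-\varepsilon/4}.
$$

In both cases, $\mathbb E_0|\bar r|$ is bounded by a negative power of $n$. The exponent depends only on $\varepsilon$ and $\rho$. Since $r_1$ is bounded in $L^4$, Hölder's inequality $\mathbb E_0\bar r^2\le(\mathbb E_0|\bar r|)^{2/3}(\mathbb E_0\bar r^4)^{1/3}$ proves (10). We now fix the constant in (3) as

$$
c=\min(\varepsilon/50,\;c_1/4).
$$

**The good event.** Let $\Theta\in\sigma(\Lambda)$ be the event on which $\eta$ and $g$ satisfy the conditions in the lemma, together with

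$$
\|\eta\|^2\le(1+J^{-1/4})\rho J,\qquad\mathbb E_0[\bar r^2\mid\Lambda]\le n^{-c_1/2}. \tag{11}
$$

By (10) and Markov's inequality, together with Gaussian tail bounds, $\mathbb P_0(\Theta)\to1$. When the first bound in (11) holds,

$$
\mathbb E_0[L_1^2\mid\eta]=\exp\big(\beta^2h^2\|\eta\|^2/F\big)\le\exp\big(\gamma^2\nu\rho\mu+o(1)\big). \tag{12}
$$

The right side is bounded, and $\eta$ has the same law under both hypotheses. Cauchy–Schwarz therefore gives $\mathbb P_\beta(\Theta)\to1$. Let $\mathcal G$ be the intersection of $\Theta$ with the event that all $|x_i|$ and $|y_i|$ are at most $R$.

**The second moment.** Write $\|\cdot\|_\Lambda$ for the $L^2$ norm under $\mathbb P_0$ given $\Lambda$, and work on $\Theta$. Given the label, $\psi_1$ is a quadratic polynomial in two standard Gaussians, with coefficients $O(R)$. Since $\beta R\to0$, Taylor's formula gives $\|\ell_1-1-\beta\psi_1\|_\Lambda\le C\beta^2R^2$. Also,

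$$
\|x_1y_1\|_\Lambda^2=\frac1J\sum_k(1+g_k^2)(1+\eta_k^2)\le1+\rho+o(1).
$$

Recall that $n\beta^2=\gamma^2/\nu\le Cn^c$. By (8) and (11),

$$
\sqrt n\,\|\bar\ell_1-1\|_\Lambda\le\sqrt n\,|\beta|\big(\nu\|x_1y_1\|_\Lambda+n^{-c_1/4}\big)+C\sqrt n\,\beta^2R^2\le|\gamma|\sqrt{\nu(1+\rho)}+o(1).
$$

Since $\mathbb E_0[\bar\ell_1\mid\Lambda]=1$, it follows that

$$
\mathbb E_0\Big[\prod_i\bar\ell_i^2\,\Big|\,\Lambda\Big]=\big(1+\|\bar\ell_1-1\|_\Lambda^2\big)^n\le\exp\big(\gamma^2\nu(1+\rho)+o(1)\big).
$$

Combine this with (12). The exponents add to $\gamma^2\nu(1+\rho+\rho\mu)=\gamma^2$. ∎

### Combining the lemmas

We claim that on $\mathcal G$, uniformly over $T\in\mathcal T$,

$$
\big|\mathbb E_\beta[T\mid\mathcal O]\big|\le(1+o(1))\,\mathbb E_0[T^2\mid\mathcal O]^{1/2}. \tag{13}
$$

In case (B) this is immediate, because $T$ is $\mathcal O$-measurable.

In case (A), condition on $\mathcal O$. The coefficients of $T$ are now fixed, and the labels are independent. Extreme individuals have known labels and share no subpopulation with the others. Their rows of $Z$ are thus independent of the remaining rows, and have the same law under both hypotheses. Condition on these rows as well.

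For a remaining individual, the null law of the label is

$$
\pi_i(k)\propto\varphi(x_i-g_k)\,\varphi(y_i-\eta_k)\,\mathbf 1\{|\eta_k|\le A\}.
$$

On $\mathcal G$, at least $J/2$ of these weights are positive. Any two positive weights differ by a factor of at most $\exp(3+2RA+A^2/2)$. By (9), for large $n$,

$$
\pi_i(k)\le\omega:=n^{\varepsilon/50}/J.
$$

Under $\mathbb P_\beta$ the weights are multiplied by $\ell_i$, evaluated at $k_i=k$, and renormalized. On $\mathcal G$ we have $|\log\ell_i|\le C|\beta|R^2$. The conditions on the labels in Lemma S3.1 therefore hold with $\zeta=C|\beta|\log n$, for which

$$
\zeta\sqrt n\le Cn^{c/2}\log n.
$$

The assumptions of case (A) give

$$
F\sqrt q\le n^{-\varepsilon/2},\qquad F\sqrt q\;\omega\sqrt n=n^{\varepsilon/50}\mu\sqrt{q/n}\le n^{\varepsilon/50+c-\varepsilon/2}.
$$

For $d\le n^{\varepsilon/5}$, we obtain $\theta\le3n^{c-2\varepsilon/25}$. As $c\le\varepsilon/50$, the quantities $d\zeta$, $\theta$ and $\zeta\theta\sqrt n$ all tend to zero. Apply Lemma S3.1, and then average over the extreme rows using Jensen's inequality. This proves (13).

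Finally, by (13), Cauchy–Schwarz and Lemma S3.2,

$$
\big|\mathbb E_\beta[T\mathbf 1_{\mathcal G}]\big|=\big|\mathbb E_0\big[\bar L\mathbf 1_{\mathcal G}\,\mathbb E_\beta[T\mid\mathcal O]\big]\big|\le\big(\exp(\gamma^2/2)+o(1)\big)\|T\|_0.
$$

The complement of $\mathcal G$ contributes at most $\mathbb P_\beta(\mathcal G^c)^{1/2}\|T\|_\beta$. This proves (4). ∎

## S4 Proof of Corollary 3.4

**(a)** Suppose that $N/n_0\ge r>1$ along a subsequence. Take $\beta=t/\sqrt N$, so that $\gamma^2\le t^2/r$. Apply (4) to $1+tT$. Its mean under $\mathbb P_\beta$ and its second moment under $\mathbb P_0$ both tend to $1+t^2$. Hence $1+t^2\le\exp(t^2/r)$, which is false for small $t\ne0$.

**(b)** For any bounded continuous $f$ and real $t$, the statistic $f(S)+tT$ belongs to $\mathcal T$. By (4),

$$
\mathbb E_\beta[f(S)+t\phi]\le\exp(\gamma^2/2)\,\|f(S)+t\phi\|_0+o(1).
$$

Pass to a subsequence along which $\mathbb E_\beta\phi$ tends to its upper limit $\pi$, and $(S,\phi)$ converges in law under $\mathbb P_0$ to a pair $(S_\infty,\phi_\infty)$. Put $L=\exp(\gamma S_\infty-\gamma^2/2)$, so that $\|L\|_{L^2}=\exp(\gamma^2/2)$. By Theorem 3.1, $\mathbb E_\beta f(S)\to\mathbb E[Lf(S_\infty)]$. Letting $f(S_\infty)$ increase to $L$ gives

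$$
\|L\|_{L^2}^2+t\pi\le\|L\|_{L^2}\,\|L+t\phi_\infty\|_{L^2}\qquad\text{for all real }t.
$$

The two sides agree at $t=0$, so their derivatives agree there. Thus $\pi=\mathbb E[L\phi_\infty]$. Since $0\le\phi_\infty\le1$ and $\mathbb E\phi_\infty\le\alpha$, the Neyman–Pearson lemma gives $\pi\le\Phi(\gamma-z_\alpha)$. By Theorem 3.1, the test $S>z_\alpha$ attains this value. ∎
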